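\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\TV}{\mathrm{TV}(\calP,\calQ)}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ER}{Erd\H{o}s--R\'enyi}

\begin{document}
\title{A short proof of the detection thresholds\\ for unlabeled random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
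\maketitle

\begin{abstract}
Wu, Xu and Yu determined how much edge correlation is needed to distinguish two correlated unlabeled random graphs from two independent ones. Their threshold is sharp for Gaussian weights and for dense \ER\ graphs, and correct up to a constant for sparse ones. We give a short, self-contained proof of their result at full strength.

One inequality for the moments of a single edge gives both sides of the sharp threshold in both models. In the sparse regime we sharpen an argument of Feng into an inequality with no error term, which bounds the truncated mean of the likelihood ratio by a generating function of unlabeled graphs. Counting these graphs through their spanning trees finishes the proof. The same count also gives the sharp converse of Ding and Du.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Two networks may be noisy records of the same relations and yet carry no indication of which node in one is which node in the other. Whether their dependence can still be seen is the following question, studied by Wu, Xu and Yu \cite{WXY23}.

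\begin{problem}[Testing correlation under an unknown relabeling]
Let $P$ be a law on pairs of weights whose marginals both equal $\mu$, and let $Q=\mu\otimes\mu$. We observe arrays $A=(A_e)$ and $B=(B_e)$ indexed by the edges of the complete graph on $[n]$. Under the null law $\calQ$, the pairs $(A_e,B_e)$ are i.i.d.\ with law $Q$. Under the planted law $\calP$, a hidden permutation $\pi$ of $[n]$ is drawn uniformly, and given $\pi$ the pairs $(A_e,B_{\pi e})$ are i.i.d.\ with law $P$. The task is to decide between $\calP$ and $\calQ$.
\end{problem}

Both laws are invariant under separate relabelings of $A$ and $B$. The problem is therefore unchanged if only the two isomorphism classes are observed. We consider two choices of $P$.
\begin{itemize}
\item (Gaussian Wigner model). $P$ is the bivariate normal law with standard marginals and correlation $\rho\in[0,1]$.
\item (\ER\ model). An edge is present in a parent graph with probability $p\in(0,1)$, and each of the two graphs keeps it independently with probability $s\in(0,1]$. Thus $\mu=\mathrm{Bern}(ps)$, $P(1,1)=ps^2$, and the correlation is $\rho=\frac{s(1-p)}{1-ps}\le s$.
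\end{itemize}
The smallest possible sum of the two error probabilities is $1-\TV$. \emph{Strong detection} is possible when this quantity tends to $0$, and \emph{weak detection} when it stays bounded away from $1$.

\subsection{Main results}

We prove the following two theorems, which are Theorems 1 and 2 of \cite{WXY23}. Put
\[
h(p)\triangleq\log\frac1p-1+p .
\]

\begin{theorem}[Gaussian Wigner model]\label{thm:gw}
If $\rho^2\ge\frac{4\log n}{n-1}$, then $\TV=1-o(1)$. If $\rho^2\le\frac{(4-\epsilon)\log n}{n}$ for a constant $\epsilon>0$, then $\TV=o(1)$.
\end{theorem}

\begin{theorem}[\ER\ model]\label{thm:er}
If
\begin{equation}\label{eq:er-pos}
s^2\ge\frac{2\log n}{(n-1)\,p\,h(p)},
\end{equation}
then $\TV=1-o(1)$. In the other direction, let $p$ be bounded away from $1$.
\begin{itemize}
\item (Dense regime). If $p=n^{-o(1)}$ and $s^2\le\frac{(2-\epsilon)\log n}{np\,h(p)}$ for a constant $\epsilon>0$, then $\TV=o(1)$.
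\item (Sparse regime). If $p=n^{-\Omega(1)}$ and
\begin{equation}\label{eq:er-sparse}
s^2\le\min\Big\{\frac{1-\omega(n^{-1/3})}{np},\;0.01\Big\},
\end{equation}
then $\TV=1-\Omega(1)$. If moreover $s=o(1)$, then $\TV=o(1)$.
\end{itemize}
\end{theorem}

The proofs quote no result from the literature. Outside results appear only in Remarks~\ref{rmk:otter} and~\ref{rmk:dd}, which deduce the later improvements of the sparse converse from the same argument.

\subsection{Likelihood ratio and proof techniques}

Let $\ell=dP/dQ$. The likelihood ratio $d\calP/d\calQ$ is
\[
L=\frac1{n!}\sum_{\sigma\in\calS_n}L_\sigma,\qquad L_\sigma\triangleq\prod_e\ell(A_e,B_{\sigma e}).
\]
Relabeling $B$ does not change $L$, so its law under $\calP$ can be computed with $\pi$ equal to the identity. From now on, $\Prob$ and $\E$ refer to this aligned model, in which the pairs $(A_e,B_e)$ are i.i.d.\ with law $P$. Then
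\begin{equation}\label{eq:tv}
1-\TV=\E_{\calQ}\min\{L,1\}=\E\min\{1,1/L\},
\end{equation}
and everything depends on the typical size of $L$ under $\Prob$.

Let $I\triangleq\E_P\log\ell$ be the mutual information of one edge pair, and for $S\subset[n]$ let
\[
\Lambda_S\triangleq\prod_{e\subset S}\ell(A_e,B_e).
\]
The identity permutation contributes $\Lambda_{[n]}/n!$ to $L$. This term alone diverges once $\binom n2I\ge n\log n$, which gives the positive results. For the negative results we bound $\E[L\one_\calE]$ for a likely event $\calE$.
\begin{itemize}
\item In the dense regime, a permutation with fixed set $F$ contributes essentially $\Lambda_F$. At most a fraction $1/k!$ of all permutations have $k$ fixed points. So we require $\Lambda_S\le |S|!/2^{|S|}$ for all large $S$, and the average over $\sigma$ is dominated by a convergent series.
\item In the sparse regime, only the $\sigma$-invariant subgraphs $H$ of the intersection of $A$ and $B$ matter, and each has weight at most $s^{2e(H)}$. Averaging over $\sigma$ counts each isomorphism class of $H$ once, so the cycle type of $\sigma$ never has to be examined.
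\end{itemize}

\subsection{Connection to the literature}

\paragraph{The original proof.}
Several ideas below come from \cite{WXY23}: the factorization over edge orbits, the formula for the mean of an orbit, truncation on all large vertex sets, and, in the sparse regime, complete orbits and the pseudoforest event. We reprove what we use. Computing a first moment under the planted law, in place of a second moment under the null, follows Ding and Du \cite{DD23}.

\paragraph{Dense regime.}
Oren-Loberman, Paslev and Huleihel \cite{OPH24} express the threshold through $I$ for general weights. Their converse assumes $\chi^2(P\|Q)=O(\frac{\log n}{n})$, which at the \ER\ threshold requires $p=\Omega(1)$. The closest work to Section~\ref{sec:dense} is that of Huang and Yang \cite{HY26}. They treat a sampled version of the \ER\ model with marginal density $n^{-a+o(1)}$, $a<1$, and they bound $\log\Lambda_S$ uniformly in $S$ by a variance estimate and Bennett's inequality. Truncating the likelihood ratio itself is a classical device in channel resolvability \cite{HV93}.

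What we add is Lemma~\ref{lmm:moment}, a Bennett-type bound that serves both models and both tails, and the truncation level $k!/2^k$, which lets dominated convergence do the averaging over $\sigma$.

\paragraph{Sparse regime.}
Ding and Du \cite{DD23} found the sharp constant for $p=n^{-\alpha+o(1)}$ by truncating on the densest subgraph, together with conditions on degrees and short cycles. Their result is extended to sampled graphs in \cite{HY26}. The closest work to Section~\ref{sec:sparse} is that of Feng \cite{Fen25}, who settled strong detection at constant average degree. The exchange of summation that produces unlabeled graphs is taken from there. Similar sums occur in the low-degree analysis of \cite{DDL23}.

Feng's bound loses a constant factor, and it restricts the intersection graph to be a forest, an event whose probability is only bounded below. As it stands, it gives neither $\TV=o(1)$ nor the near-critical range in \eqref{eq:er-sparse}. By never forming conditional expectations, we obtain an inequality with no lost factor, valid for all $n,p,s$ and every monotone class of graphs (Proposition~\ref{prop:unlabeled}). One count (Proposition~\ref{prop:count}) then covers the whole sparse regime. Table~\ref{tab:compare} lists the parts of the original proof that are replaced.

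\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{>{\raggedright\arraybackslash}p{1.3in}|>{\raggedright\arraybackslash}p{2.9in}|>{\raggedright\arraybackslash}p{1.6in}}
\hline
Step & In \cite{WXY23} & Here\\
\hline
Positive results & Separate tail bounds for each model under each hypothesis & Lemma~\ref{lmm:moment} with $t<0$\\
Dense truncation & Three statistics per vertex set, Hanson--Wright inequality, Lambert function in three ranges & Lemma~\ref{lmm:moment} with $t>0$\\
Dense averaging & Poisson approximation of cycle counts & Dominated convergence\\
Sparse enumeration & Four types of orbits, backbone graphs, an enumeration algorithm & A spanning tree plus extra edges\\
Sparse averaging & Poisson approximation and a multiscale recursion & Orbit--stabilizer theorem\\
\hline
\end{tabular}
\caption{The steps of the original proof and their replacements.}
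\label{tab:compare}
\end{table}

\subsection{Notation and paper organization}

We write $\calS_n$ for the permutations of $[n]$, and $\sigma e=\{\sigma(u),\sigma(v)\}$ for $e=\{u,v\}$. A graph $H$ on $[n]$ is identified with its edge set. It has $e(H)$ edges, and $\Aut(H)=\{\sigma\in\calS_n:\sigma H=H\}$. The random graph with edge probability $q$ is $\calG(n,q)$. Parameters may depend on $n$, which is taken large whenever needed.

In the Gaussian model with $\rho=1$, the event $\sum_eA_e=\sum_eB_e$ has probability $1$ under $\calP$ and $0$ under $\calQ$. We therefore assume $\rho<1$ in that model, so that $\ell$ exists.

Section~\ref{sec:positive} proves the moment inequality and the positive results. Section~\ref{sec:orbits} contains two lemmas used by both converses, which are proved in Sections~\ref{sec:dense} and~\ref{sec:sparse}.

\section{Single-Edge Moments and Detection}\label{sec:positive}

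\subsection{Moments of a single edge}

In both models $\ell=\ell_\rho$, where
\begin{equation}\label{eq:kernel}
\ell_r(x,y)\triangleq
\begin{cases}
\dfrac1{\sqrt{1-r^2}}\exp\Big(\dfrac{2rxy-r^2(x^2+y^2)}{2(1-r^2)}\Big)&\text{(Gaussian)},\\[10pt]
1+r\bar x\bar y,\quad\text{with }\bar x=\dfrac{x-ps}{\sqrt{ps(1-ps)}}&\text{(\ER)}.
\end{cases}
\end{equation}

In the Gaussian model, $U=\frac{x+y}{\sqrt{2(1+\rho)}}$ and $V=\frac{x-y}{\sqrt{2(1-\rho)}}$ are independent standard normals under $P$. In these variables,
\begin{equation}\label{eq:I-gw}
\log\ell=I+\frac\rho2(U^2-V^2),\qquad I=-\frac12\log(1-\rho^2)\ge\frac{\rho^2}2 .
\end{equation}

In the \ER\ model, write $I=\E_Q\phi(\ell)$ with $\phi(u)=u\log u-u+1$, and note that $0\le\phi(u)\le(u-1)^2$. The point $(1,1)$ has $Q$-mass $p^2s^2$ and $\ell(1,1)=1/p$, so it contributes $ps^2h(p)$. The other three points contribute at most $\rho^2\,\E_Q[\bar x^2\bar y^2\one_{\{xy=0\}}]=\rho^2(1-(1-ps)^2)$. Hence
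\begin{equation}\label{eq:I-er}
ps^2h(p)\le I\le ps^2h(p)+2ps^3 .
\end{equation}
At those three points $\ell\le1/\mu(0)\le1/(1-p)$. Thus $\ell\le M\triangleq\frac1{p(1-p)}$ everywhere.

In the Gaussian model set $M\triangleq1$ by convention, and in both models set $\beta\triangleq4+\log M$.

\begin{lemma}[Moment inequality]\label{lmm:moment}
In both models, if $t\ge-\frac14$ and $t\rho\le\frac12$, then
\[
\log\E_P[\ell^t]\le t\,e^{\beta t}I .
\]
\end{lemma}

\begin{proof}
We have $t(1+2t)\le te^{4t}$. This is clear for $t\ge0$, and on $[-\frac14,0]$ convexity gives $e^{4t}\le1+2t$. So it suffices to prove the bound $t(1+2t)M^tI$.

In the Gaussian model, \eqref{eq:I-gw} and $|t\rho|\le\frac12$ give
\[
\log\E_P[\ell^t]=tI-\tfrac12\log(1-t^2\rho^2)\le tI+t^2\rho^2\le t(1+2t)I .
\]
In the \ER\ model, for $0\le u\le M$,
\[
u^{1+t}\le1+(1+t)(u-1)+t(1+t)M^t\phi(u).
\]
Indeed, the right side minus the left side vanishes at $u=1$ together with its derivative, and its second derivative $t(1+t)(M^t-u^t)/u$ is nonnegative for either sign of $t$. Put $u=\ell$ and integrate against $Q$. This gives $\E_P[\ell^t]\le1+t(1+t)M^tI\le\exp(t(1+2t)M^tI)$.
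\end{proof}

\subsection{Proof of Theorems \ref{thm:gw} and \ref{thm:er}: positive part}

By \eqref{eq:I-gw} and \eqref{eq:I-er}, either hypothesis implies $\binom n2I\ge n\log n$. Also $\beta=O(\log n)$, because \eqref{eq:er-pos} forces
\[
\frac1n\le p\,h(p)\le p\log\frac1p\le\min\{\sqrt p,\,1-p\}.
\]
Let $T=n^ne^{-n/2}$ and $t=1/(4\beta\log n)$. By Markov's inequality, Lemma~\ref{lmm:moment} at $-t$, and $e^{-\beta t}\ge1-\beta t$,
\[
\Prob(\Lambda_{[n]}\le T)\le T^t\big(\E_P[\ell^{-t}]\big)^{\binom n2}
\le\exp\Big(tn\log n-\frac{tn}2-t(1-\beta t)\,n\log n\Big)=e^{-tn/4}=o(1).
\]
So with probability $1-o(1)$ we have $L\ge T/n!=e^{n/2-o(n)}$. By \eqref{eq:tv}, $\TV=1-o(1)$.\qed

\section{Truncated First Moment and Edge Orbits}\label{sec:orbits}

\begin{lemma}[Truncation]\label{lmm:tv}
Let $\calE$ be an event with $\Prob(\calE)=1-o(1)$. If $\E[L\one_\calE]=O(1)$, then $\TV=1-\Omega(1)$. If $\E[L\one_\calE]\le1+o(1)$, then $\TV=o(1)$.
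\end{lemma}

\begin{proof}
If $\E[L\one_\calE]\le C$, then $\Prob(L\le2C)\ge\frac12-o(1)$, and the first claim follows from \eqref{eq:tv}. For the second, $\E[1/L]=\calQ(L>0)\le1$, so
\[
\E\Big[\frac{(L-1)^2}{L}\one_\calE\Big]\le\E[L\one_\calE]-2\Prob(\calE)+1\le o(1).
\]
Hence $L\to1$ in probability, and \eqref{eq:tv} applies again.
\end{proof}

A permutation $\sigma$ splits the edges of the complete graph into orbits $O=\{e,\sigma e,\sigma^2e,\dots\}$. Accordingly,
\[
L_\sigma=\prod_OX_O,\qquad X_O\triangleq\prod_{e\in O}\ell(A_e,B_{\sigma e}).
\]
The factor $X_O$ depends only on the pairs $(A_e,B_e)$ with $e\in O$, so the factors are independent.

\begin{lemma}[Mean of an orbit]\label{lmm:orbit}
Let $r=\rho^{2|O|}$. Then $\E X_O=1/(1-r)$ in the Gaussian model, and $\E X_O=1+r$ in the \ER\ model.
\end{lemma}

\begin{proof}
The symmetric kernels \eqref{eq:kernel} satisfy $\int\ell_a(x,z)\ell_b(z,y)\,\mu(dz)=\ell_{ab}(x,y)$. In the Gaussian model this holds because $\ell_a(x,\cdot)$ is the density of $\mathcal N(ax,1-a^2)$ with respect to $\mu$. In the \ER\ model it holds because $\bar z$ has mean $0$ and variance $1$. With $k=|O|$ and $y_{k+1}=y_1$, integrating out all variables but $y_1$ gives
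\[
\E X_O=\int\prod_{i=1}^k\ell_\rho(y_i,x_i)\,\ell_\rho(x_i,y_{i+1})\,d\mu^{\otimes2k}=\int\ell_r(y,y)\,\mu(dy).
\]
The last integrand is $(1-r^2)^{-1/2}e^{ry^2/(1+r)}$ in the first model and $1+r\bar y^2$ in the second. These integrate to $1/(1-r)$ and $1+r$.
\end{proof}

\section{Truncated First Moment Method: Dense regime}\label{sec:dense}

One statement covers Gaussian weights and dense \ER\ graphs.

\begin{theorem}[Converse in terms of mutual information]\label{thm:dense}
In either model, suppose that for a constant $\epsilon\in(0,1)$,
\[
nI\le2(1-\epsilon)\log n,\qquad\rho^2\le n^{-1+o(1)},\qquad\beta=o(\log n).
\]
Then $\TV=o(1)$.
\end{theorem}

We truncate on the event
\[
\calE\triangleq\big\{\Lambda_S\le|S|!/2^{|S|}\ \text{ for every $S\subset[n]$ with }|S|\rho^2>1\big\}.
\]

\begin{lemma}\label{lmm:event}
Under the assumptions of Theorem~\ref{thm:dense}, $\Prob(\calE)=1-o(1)$.
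\end{lemma}

\begin{proof}
Let $|S|=k$ with $k\rho^2>1$, and define $t$ by $e^{\beta t}=(1+\epsilon)n/k$. Then $0<t\le\log(2n)$, so $t\rho\le\frac12$, and Lemma~\ref{lmm:moment} gives
\[
\log\E[\Lambda_S^t]\le\frac{k^2}2\,t\,e^{\beta t}I\le(1-\epsilon^2)\,tk\log n .
\]
Since $k>\rho^{-2}\ge n^{1-o(1)}$, we also have $\log(k!/2^k)\ge k\log\frac k{2e}\ge(1-\frac{\epsilon^2}2)k\log n$. By Markov's inequality,
\[
\Prob\big(\Lambda_S>k!/2^k\big)\le n^{-\epsilon^2tk/2}=\Big(\frac{(1+\epsilon)n}k\Big)^{-\gamma k},
\qquad\text{where }\gamma\triangleq\frac{\epsilon^2\log n}{2\beta}\to\infty .
\]
There are at most $(en/k)^k$ sets of size $k$. Once $\gamma\ge1$, the union bound gives
\[
\Prob(\calE^c)\le\sum_{k\ge1}\big(e(1+\epsilon)^{-\gamma}\big)^k=o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dense}]
Let $\sigma$ have fixed set $F$ of size $k$, and $j$ cycles of length two. Each edge inside $F$ is an orbit by itself, so
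\[
L_\sigma=\Lambda_F\prod_{O\in\calO}X_O,
\]
where $\calO$ is the set of the remaining orbits. Lemma~\ref{lmm:orbit} and $\rho^2\le\frac12$ give $\E X_O\le\exp(2\rho^{2|O|})$ for every orbit. We count the orbits in $\calO$ by length.
\begin{itemize}
\item Those of length one are the $j$ two-cycles of $\sigma$.
\item An edge in an orbit of length two is fixed by $\sigma^2$. Either one of its ends lies in a two-cycle of $\sigma$ (at most $2jn$ edges), or $\sigma^2$ swaps its ends (at most $n/2$ edges). This makes at most $(j+1)n$ orbits.
\item There are at most $n^2$ longer orbits.
\end{itemize}
Therefore
\[
\E\prod_{O\in\calO}X_O\le e^{\delta(j+1)},\qquad\text{where }\delta\triangleq2(\rho^2+n\rho^4+n^2\rho^6)=o(1).
\]

If $k\rho^2>1$, then $\Lambda_F\one_\calE\le k!/2^k$. Otherwise we drop the indicator and use independence together with $\E\Lambda_F\le e^{\rho^2k^2}$. In both cases
\[
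\E[L_\sigma\one_\calE]\le w(k)\,e^{\delta(j+1)},\qquad\text{where }
w(k)\triangleq\begin{cases}e^{\rho^2k^2}&\text{if }k\rho^2\le1,\\ k!/2^k&\text{if }k\rho^2>1.\end{cases}
\]

One can choose $k$ fixed points and $j$ two-cycles in $\frac{n!}{k!\,j!\,2^j(n-k-2j)!}$ ways, and complete the permutation in at most $(n-k-2j)!$ ways. So at most a fraction $1/(k!\,j!)$ of $\calS_n$ has the parameters $(k,j)$. Writing $z_+=\max\{z,0\}$ and averaging over $\sigma$, we get
\[
\E[L\one_\calE]\le1+\sum_{k,j\ge0}\frac{\big(w(k)e^{\delta(j+1)}-1\big)_+}{k!\,j!}.
\]
For fixed $k$ and $j$, the summand tends to $0$ as $n\to\infty$. Once $\delta\le1$, it is at most $\big(\frac{e^k}{k!}+2^{-k}\big)\frac{e^{j+1}}{j!}$, which is summable and does not depend on $n$. By dominated convergence, $\E[L\one_\calE]\le1+o(1)$. Lemmas~\ref{lmm:tv} and~\ref{lmm:event} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:gw} and \ref{thm:er}: Gaussian and dense converses]
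In the Gaussian model, $\beta=4$ and $\rho^2=O(\frac{\log n}n)$. By \eqref{eq:I-gw}, $nI\le(2-\frac\epsilon2+o(1))\log n$.

In the dense \ER\ model, $p=n^{-o(1)}$ is bounded away from $1$, so $\beta=o(\log n)$ and $h(p)=\Omega(1)$. The hypothesis on $s$ then gives $\rho^2\le s^2\le n^{-1+o(1)}$. By \eqref{eq:I-er}, $nI\le(2-\epsilon+o(1))\log n$.

In both cases Theorem~\ref{thm:dense} applies with a smaller $\epsilon$.
\end{proof}

\section{Truncated First Moment Method: Sparse regime}\label{sec:sparse}

This section concerns the \ER\ model. Let $G\triangleq\{e:A_e=B_e=1\}$ be the intersection graph, whose law under $\Prob$ is $\calG(n,ps^2)$. For real $d\ge1$, call a graph \emph{$d$-sparse} if every vertex set $S$ spans at most $d|S|$ edges. The $1$-sparse graphs are the pseudoforests. Theorem~\ref{thm:er} needs only $d=1$, but the proof is the same for all $d$.

\begin{theorem}[Converse for a sparse intersection graph]\label{thm:sparse}
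Suppose that $\calG(n,ps^2)$ is $d$-sparse with probability $1-o(1)$, and put $\theta\triangleq s^2n^{1-1/d}$. If $\theta\le0.01$, then $\TV=1-\Omega(1)$. If $\theta=o(1)$, then $\TV=o(1)$.
\end{theorem}

\subsection{Reduction to unlabeled graphs}

\begin{proposition}\label{prop:unlabeled}
Let $\calF$ be a family of graphs on $[n]$ that is closed under relabeling and under deleting edges. Let $\overline{\calF}$ contain one graph from each isomorphism class in $\calF$. Then for all $n$, $p$ and $s$,
\[
\E\big[L\one_{\{G\in\calF\}}\big]\le\sum_{H\in\overline{\calF}}s^{2e(H)} .
\]
\end{proposition}

\begin{proof}
Fix $\sigma$ and one of its orbits $O$. The event $O\subset G$ has probability $(ps^2)^{|O|}$, and on it $X_O=p^{-|O|}$. By Lemma~\ref{lmm:orbit} and $\rho\le s$,
\[
\E\big[X_O\one_{\{O\subset G\}}\big]=s^{2|O|},\qquad
\E\big[X_O\one_{\{O\not\subset G\}}\big]=1+\rho^{2|O|}-s^{2|O|}\le1 .
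\]
Let $G_\sigma$ be the union of the orbits contained in $G$. It is $\sigma$-invariant, and it belongs to $\calF$ whenever $G$ does. For a $\sigma$-invariant graph $H$, the event $G_\sigma=H$ prescribes for each orbit whether it lies in $G$. Independence of the orbits therefore gives $\E[L_\sigma\one_{\{G_\sigma=H\}}]\le s^{2e(H)}$. Summing over $H$ and averaging over $\sigma$,
\[
\E\big[L\one_{\{G\in\calF\}}\big]\le\frac1{n!}\sum_{\sigma\in\calS_n}\ \sum_{H\in\calF:\,\sigma H=H}s^{2e(H)}=\sum_{H\in\calF}\frac{|\Aut(H)|}{n!}\,s^{2e(H)} .
\]
The isomorphism class of $H$ has exactly $n!/|\Aut(H)|$ members, and the claim follows.
\end{proof}

\subsection{Generating function of sparse graphs}

\begin{proposition}\label{prop:count}
Let $\calF$ be the family of $d$-sparse graphs on $[n]$. If $\theta=s^2n^{1-1/d}<\frac1{50}$, then
\[
\sum_{H\in\overline{\calF}}s^{2e(H)}\le\frac1{1-50\theta}.
\]
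\end{proposition}

\begin{proof}
For $k\ge1$, let $c_k$ be the number of unlabeled connected $d$-sparse graphs with $k$ edges and at most $n$ vertices. If such a graph has $v$ vertices, then $2\le v\le k+1$ and $k-v\le(1-1/d)k$. It consists of a spanning tree and $j=k-v+1$ further edges.

An unlabeled tree is determined by the $2(v-1)$ up and down steps of a depth-first walk, so there are at most $4^{v-1}$ trees. The number of choices for the further edges is at most
\[
\frac{(v^2/2)^j}{j!}\le e^{v/2}\,v^j\le e^{v/2}\,v\,n^{(1-1/d)k}\le6^{v-1}n^{(1-1/d)k},
\]
where the last step uses $e^{v/2}\le3^{v-1}$ and $v\le2^{v-1}$. Since $\sum_{v=2}^{k+1}24^{v-1}\le25^k$, we get $c_ks^{2k}\le(25\theta)^k$.

Up to isomorphism, a graph on $[n]$ is determined by a list of those of its components that contain an edge. Summing over the length $m$ of the list,
\[
\sum_{H\in\overline{\calF}}s^{2e(H)}\le\sum_{m\ge0}\Big(\sum_{k\ge1}(25\theta)^k\Big)^m=\frac{1-25\theta}{1-50\theta}.\qedhere
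\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
Let $\calE$ be the event that $G$ is $d$-sparse. The two propositions give $\E[L\one_\calE]\le1/(1-50\theta)$. Now apply Lemma~\ref{lmm:tv}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:er}: sparse converse}

Take $d=1$ in Theorem~\ref{thm:sparse}, so that $\theta=s^2$. It remains to show that $G$ is $1$-sparse with probability $1-o(1)$ when $nps^2\le1-\eta$ and $\eta=\omega(n^{-1/3})$. We include the standard argument (cf.\ \cite[Lemma 2.10]{FK16}).

A graph that is not $1$-sparse has a component with at least two cycles. It therefore contains either three internally disjoint paths between two vertices, or two cycles joined by a path of length zero or more. Each of these is a path on some number $k$ of vertices, together with one more edge from each end of the path to a vertex on it. There are at most $k^2n^k$ such configurations, each with $k+1$ edges. So the probability that $G$ contains one is at most
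\[
\sum_{k\ge1}k^2n^k(ps^2)^{k+1}\le\frac1n\sum_{k\ge1}k^2(1-\eta)^k\le\frac2{n\eta^3}=o(1).
\]
This completes the proof of Theorem~\ref{thm:er}.\qed

\begin{remark}[Otter's constant]\label{rmk:otter}
Let $\tau_k$ be the number of unlabeled trees on $k$ vertices. Otter \cite{Ott48} proved that $\tau_k^{1/k}\to1/\alpha_0$, where $\alpha_0\approx0.338$. For $d=1$ we have $c_k\le\tau_{k+1}+k^2\tau_k$. Counting multisets of components in place of lists bounds the sum in Proposition~\ref{prop:count} by $\prod_{k\ge1}(1-s^{2k})^{-c_k}$. This product is $O(1)$ if $s^2$ is at most a constant smaller than $\alpha_0$. Hence $0.01$ in \eqref{eq:er-sparse} may be replaced by any such constant, which recovers the converse of \cite{Fen25}.
\end{remark}

\begin{remark}[The converse of Ding and Du]\label{rmk:dd}
For constant $\lambda>0$, the largest ratio of edges to vertices in a subgraph of $\calG(n,\lambda/n)$ converges in probability to a constant $\varrho(\lambda)$; see \cite{AS16} and \cite[Proposition 2.1]{DD23}. Suppose that $p=n^{-\alpha+o(1)}$ with $0<\alpha<1$, and that $nps^2\le\lambda$ with $\varrho(\lambda)<1/\alpha$. Choose a constant $d\ge1$ with $\varrho(\lambda)<d<1/\alpha$. Then $G$ is $d$-sparse with probability $1-o(1)$, and $\theta\le n^{\alpha-1/d+o(1)}=o(1)$. Theorem~\ref{thm:sparse} gives $\TV=o(1)$, which is the impossibility half of \cite[Theorem 1.1]{DD23}.
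\end{remark}

\section{Conclusion and Open Questions}

Both converses isolate the edges on which a candidate permutation earns the same likelihood as the true one, and show that the other edges contribute little on average. In the dense regime these are the edges among its fixed points. In the sparse regime they form its largest invariant subgraph of the intersection graph. We leave two questions about the method.
\begin{enumerate}
\item Is there a single truncation that handles both regimes with an equally short proof?
\item The restriction $nps^2\le1-\omega(n^{-1/3})$ is used only to make $G$ a pseudoforest. For small constant $s$, Theorem~\ref{thm:sparse} allows $d=1+O(1/\log n)$. How far beyond $nps^2=1$ does strong detection remain impossible?
\end{enumerate}

\end{document}
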